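\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\Ko}{K_{\mathrm{orth}}}
\newcommand{\Kr}{K_{\mathrm{rnd}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Error Exponents for the Detection of a Precoded\\ Gaussian Source: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center tests for a stationary Gaussian source in white Gaussian noise, and each of $k$ sensors reports one linear combination of its $n$ samples. Bianchi, Jakubowicz and Roueff determined the error exponent of the miss probability, at a fixed false alarm level and for $k/n\to c\in(0,1)$, for several choices of these combinations. We give short proofs of their theorems. As in their work, the spectral density is continuous and, for the first two items below, its level sets have measure zero.
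{\bf 1)} Their main theorem states that the principal components and the principal frequencies both achieve the best exponent among orthogonal precoders. We derive it from one quadrature identity, the min-max principle and Chebyshev's inequality. Neither Szeg\H{o}'s theorem nor the theory of asymptotically equivalent matrices is needed.
{\bf 2)} The same tools and Markov's inequality show that their low complexity test attains this exponent, without a large deviation principle.
{\bf 3)} For precoders with iid centered entries of finite nonzero variance, we obtain the exponent almost surely by exchanging the sensors one at a time, without computing a limiting spectral law.
\end{abstract}

\section{Introduction}

Sensors with limited bandwidth must compress their observations before a fusion center (FC) can test them for the presence of a signal. Bianchi, Jakubowicz and Roueff \cite{BJR} studied the case where the signal is a stationary Gaussian process and each sensor sends a single linear combination of its samples. Their main result \cite[Theorem~2]{BJR} is that, for a continuous spectral density with null level sets, it is enough to tell each sensor one frequency. This Principal Frequencies Strategy (PFS) has the same error exponent as the Principal Components Strategy (PCS), and no orthogonal strategy has a larger one.

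The proof in \cite{BJR} relies on a general formula for error exponents \cite{Chen}, on Szeg\H{o}'s theorem \cite{GS} applied to discontinuous test functions, and on the calculus of asymptotically equivalent matrices \cite{Gray}. It handles the PCS, the PFS and the converse separately. The exponents are first computed for special sequences $k$, and then extended by a monotonicity argument. A later adaptation of both strategies to multiple access channels \cite{Maya} also works with the Toeplitz distribution theorem and asymptotic equivalence, together with a G\"artner-Ellis theorem.

The purpose of this paper is to give a more direct proof. It rests on two observations.
\begin{itemize}
\item The PFS is exactly the PCS of a circulant matrix $C_n$, whose eigenvalues are samples of the spectral density. For that matrix the optimal exponent is a Riemann sum.
\item The quadratic form of the true covariance matrix is an integral, and that of $C_n$ is the rectangle rule for this integral. Hence the two forms differ by at most $\varepsilon$ on the unit sphere of a subspace whose codimension does not depend on $n$. This property is inherited by every orthogonal precoder.
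\end{itemize}
The min-max principle then gives a single chain of inequalities, (\ref{eq:chain}) below. It holds for all $k\le n$ and contains the PCS, the PFS and the converse. We also reprove the two other theorems of \cite{BJR}, keeping their numbering.

The exponents are those of \cite{BJR}, and the tools have classical sources. Lemma~\ref{lem:stein} is the Chernoff-Stein argument \cite{CT}; see \cite{AFI} for correlated Gaussian data. Lemmas~\ref{lem:quad} and~\ref{lem:minmax} are a version, for quadratic forms, of the ``low rank plus small norm'' comparison of Toeplitz and circulant matrices, used for preconditioning in \cite{CY} and for eigenvalue distributions in \cite{Tyr}. Eigenvalue interlacing already appears in the converse of \cite{BJR}. Our contribution is to apply the comparison uniformly over precoders, so that the spectral distribution of the Toeplitz matrix is not needed for the main theorem.

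Section~\ref{sec:model} recalls the model, and Section~\ref{sec:lrt} reduces the miss probability to a trace. The exponents are stated in Section~\ref{sec:exp} and the low complexity test in Section~\ref{sec:lc}. The proof of the main theorem consists of Lemma~\ref{lem:stein} and Appendix~\ref{app:orth}.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The eigenvalues of a real symmetric matrix $X$ are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, and $\Tr h(X)=\sum_i h(\lambda_i(X))$. We set $\omega_j=2\pi j/n$. Lebesgue measure on $[-\pi,\pi]$ is denoted by $\mathrm{Leb}$.

\section{The Framework}
\label{sec:model}

\subsection{Observation model}

Sensor $i\in\{1,\dots,k\}$ receives a vector $\bs y_i\in\R^n$, with $k\le n$. The hypotheses are
\[
H_0:\ \bs y_i=\bs w_i\ \text{ for all } i,\qquad H_1:\ \bs y_i=\bs x+\bs w_i\ \text{ for all } i .
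\]
The vectors $\bs x,\bs w_1,\dots,\bs w_k$ are independent, $\bs w_i\sim\N(0,\sigma^2I_n)$ with $\sigma>0$, and $\bs x\sim\N(0,\Gamma_n)$ with
\[
\Gamma_n=\left[\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{\rmi\omega(s-t)}\rmd\omega\right]_{0\le s,t<n}.
\]
The source is real, so its spectral density $f\ge0$ is even. We extend it $2\pi$-periodically and put $\Phi(t)=(2\pi)^{-1}\mathrm{Leb}\{f\le t\}$. The assumptions of \cite{BJR} are:

\noindent{\bf A1.} $f$ is continuous.

\noindent{\bf A2.} $\mathrm{Leb}\{f=t\}=0$ for every $t$; equivalently, $\Phi$ is continuous.

\subsection{Linear precoding}

The FC knows $f$, $\sigma^2$ and the precoding matrix $A=[\bs a_1,\dots,\bs a_k]$, and it receives $z_i=\bs a_i^T\bs y_i$ for each $i$. Rescaling a column does not change the information received, so we take $\|\bs a_i\|=1$. The vector $\bs z=(z_1,\dots,z_k)^T$ then has law
\begin{equation}
\label{eq:law}
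\N(0,\sigma^2I_k)\ \text{ under } H_0,\qquad \N(0,\sigma^2I_k+A^T\Gamma_nA)\ \text{ under } H_1 .
\end{equation}
A random precoder may have a zero column. In that case we keep $\bs a_i=0$ and replace $z_i$ by independent $\N(0,\sigma^2)$ noise. This preserves the likelihood ratio and makes (\ref{eq:law}) valid. A \emph{strategy} is a sequence $\A=(A_n)$ of precoding matrices. Matrices with $A^TA=I_k$, and strategies made of them, are called \emph{orthogonal}.

\section{Likelihood Ratio Test}
\label{sec:lrt}

\subsection{Error exponents}

Let $\LL=\log(p_1(\bs z)/p_0(\bs z))$, where $p_0$ and $p_1$ are the densities in (\ref{eq:law}). At level $\alpha\in(0,1)$, the miss probability of the Neyman-Pearson test is
\[
P_M(\alpha;A)=\inf\{\bP_1(\LL\le\gamma):\ \bP_0(\LL>\gamma)\le\alpha\}.
\]
All limits are taken in the regime
\begin{equation}
\label{eq:regime}
n\to\infty,\qquad k/n\to c\in(0,1).
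\end{equation}
We denote by $\overline K_\alpha(\A)$ the upper limit of $-n^{-1}\log P_M(\alpha;A_n)$. When the limit exists, it is the \emph{error exponent} $K_\alpha(\A)$.

\subsection{Reduction to a trace}

For $t\ge0$, define
\[
g(t)=\frac12\left(\log(1+t)-\frac t{1+t}\right),\qquad \D(A)=\Tr g(\sigma^{-2}A^T\Gamma_nA).
\]
Thus $g(t/\sigma^2)$ is the Kullback-Leibler divergence $D(\N(0,\sigma^2)\,\|\,\N(0,\sigma^2+t))$. Note that $g(0)=0$ and $g'(t)=t/(2(1+t)^2)\in[0,1]$.

\begin{lemma}
\label{lem:stein}
For each $\alpha\in(0,1)$ there is a constant $b_\alpha$ such that, for all $n$, $k$ and $A$,
\[
|\log P_M(\alpha;A)+\D(A)|\le b_\alpha\sqrt k .
\]
Moreover, every event $E$ determined by $\bs z$ with $\bP_0(E)\ge1-\alpha$ satisfies $\log\bP_1(E)\ge-\D(A)-b_\alpha\sqrt k$.
\end{lemma}

\begin{IEEEproof}
Diagonalize $\sigma^{-2}A^T\Gamma_nA$, and let $\mu_i\ge0$ be its eigenvalues. Under $H_0$,
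\[
\LL=\frac12\sum_{i=1}^k\left(\frac{\mu_i}{1+\mu_i}\,\xi_i^2-\log(1+\mu_i)\right)
\]
with $\xi_i$ iid standard normal. So $\LL$ has mean $-\D$, where $\D=\D(A)$, and variance at most $k/2$. Put $\delta=\min\{\alpha,(1-\alpha)/2\}$ and $s=\sqrt{k/(2\delta)}$. By Chebyshev's inequality, $\bP_0(|\LL+\D|>s)\le\delta$. The threshold $\gamma=-\D+s$ is therefore admissible, and
\[
P_M(\alpha;A)\le\E_0\big[e^{\LL}\,\mathbf 1_{\{\LL\le\gamma\}}\big]\le e^{-\D+s}.
\]
On the other hand, if $\bP_0(E)\ge1-\alpha$, then
\[
\bP_1(E)\ge e^{-\D-s}\,\bP_0\big(E\cap\{\LL\ge-\D-s\}\big)\ge\delta\,e^{-\D-s}.
\]
This applies to $E=\{\LL\le\gamma\}$ for every admissible $\gamma$. Take $b_\alpha=(2\delta)^{-1/2}+\log(1/\delta)$.
\end{IEEEproof}

\section{Error Exponents}
\label{sec:exp}

\subsection{Random iid precoders}

\begin{theorem}
\label{th:iid}
Assume (\ref{eq:regime}) and {\bf A1}. Before normalization of the columns, let the entries of $A_n$ be iid, with a fixed law of mean zero and finite nonzero variance. For every $\alpha\in(0,1)$, almost surely, $K_\alpha(\A)$ exists and equals
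\begin{equation}
\label{eq:Krnd}
\Kr(c)=-c+c\sigma^2\beta-\frac c2\log(\sigma^2\beta)+\frac12\int\log(1+c\beta t)\,\rmd\Phi(t),
\end{equation}
where $\beta$ is the unique positive solution of
\begin{equation}
\label{eq:beta}
\sigma^2=\frac1\beta-\int\frac t{1+c\beta t}\,\rmd\Phi(t).
\end{equation}
\end{theorem}

See Appendix~\ref{app:iid} for the proof. The argument in \cite{BJR} goes through the limiting spectral law of $A_n^T\Gamma_nA_n/n$. It also uses the limit of the largest eigenvalue of $A_n^TA_n/n$, which calls for a fourth moment \cite{YBK}. Ours uses neither.

\subsection{Orthogonal precoders}

Let $\bs e_0,\dots,\bs e_{n-1}$ be the real Fourier basis of $\R^n$. It is the orthonormal basis in which $\bs e_j$ is proportional to $(\cos t\omega_j)_{0\le t<n}$ for $0\le j\le n/2$, and $\bs e_{n-j}$ to $(\sin t\omega_j)_{0\le t<n}$ for $0<j<n/2$. Order the indices $0,\dots,n-1$ as $j_1,\dots,j_n$, breaking ties arbitrarily, so that the samples $\varphi_i=f(\omega_{j_i})$ are nonincreasing.

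\begin{definition}[\cite{BJR}]
The PCS is $\mathcal V=(V_n)$, where the columns of $V_n$ are orthonormal eigenvectors of $\Gamma_n$ for $\lambda_1(\Gamma_n),\dots,\lambda_k(\Gamma_n)$. The PFS is $\mathcal W=(W_n)$, where $W_n=[\bs e_{j_1},\dots,\bs e_{j_k}]$.
\end{definition}

Let $\Delta_c=\{\omega\in(-\pi,\pi):\Phi(f(\omega))\ge1-c\}$. We can now state the main theorem.

\begin{theorem}
\label{th:orth}
Assume (\ref{eq:regime}), {\bf A1} and {\bf A2}, and let $\alpha\in(0,1)$. The exponents $K_\alpha(\mathcal V)$ and $K_\alpha(\mathcal W)$ exist, and both equal
\[
\Ko(c)=\frac1{2\pi}\int_{\Delta_c}D\big(\N(0,\sigma^2)\,\|\,\N(0,\sigma^2+f(\omega))\big)\,\rmd\omega .
\]
Every orthogonal strategy $\A$ satisfies $\overline K_\alpha(\A)\le\Ko(c)$.
\end{theorem}

The proof, in Appendix~\ref{app:orth}, also gives bounds for finite $n$. For instance, if $f$ is a trigonometric polynomial of degree $m$, then (\ref{eq:chain}) holds with $\varepsilon=0$. In that case $\D(W_n)$ is within $2m\max f/\sigma^2$ of the largest value of $\D$ over orthogonal precoders, for all $k\le n$.

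\section{A Low Complexity Test for the PFS}
\label{sec:lc}

When $A_n=W_n$, it was proposed in \cite{BJR} to avoid any matrix inversion by rejecting $H_0$ for large values of
\[
\T_n=\sum_{i=1}^k\left(\frac1{\sigma^2}-\frac1{\sigma^2+\varphi_i}\right)z_i^2 .
\]

\begin{theorem}
\label{th:lc}
Assume (\ref{eq:regime}), {\bf A1} and {\bf A2}, and let the PFS be used. If $\alpha\in(0,1)$ and $\bP_0(\T_n>\eta_n)=\alpha$, then
\[
-\frac1n\log\bP_1(\T_n\le\eta_n)\to\Ko(c).
\]
\end{theorem}

The original proof uses the large deviation principle of \cite{BGR} and a study of its rate function. Appendix~\ref{app:lc} needs only one exponential moment, since Lemma~\ref{lem:stein} already bounds the performance of every test.

\section{Conclusion}

Under {\bf A1} and {\bf A2}, the PFS is asymptotically optimal among orthogonal strategies for a simple reason. It maximizes the divergence exactly for a circulant covariance, and passing to the true covariance changes the divergence of every orthogonal precoder by $o(n)$, uniformly. The same comparison accounts for the low complexity test.

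\appendices

\section{Proofs of the Theorems}

Replacing $\bs z$ by $\bs z/\sigma$, $f$ by $f/\sigma^2$ and $\beta$ by $\sigma^2\beta$ leaves all the statements unchanged, so we take $\sigma=1$. We fix $M>0$ with $f\le M$, and we drop the index $n$ from matrices.

\subsection{Proof of Theorem~\ref{th:orth}}
\label{app:orth}

We compare $\Gamma$ with the circulant matrix
\[
C=\sum_{j=0}^{n-1}f(\omega_j)\,\bs e_j\bs e_j^T ,
\]
whose eigenvalues are $\varphi_1\ge\dots\ge\varphi_n$. Both matrices have their spectrum in $[0,M]$. Fix $\varepsilon>0$. By {\bf A1} and Weierstrass' theorem, there is a real trigonometric polynomial $p$ with $\sup|f-p|\le\varepsilon/2$. Let $m$ be its degree, which does not depend on $n$.

\begin{lemma}
\label{lem:quad}
If the last $m$ coordinates of $\bs u\in\R^n$ vanish, then $|\bs u^T(\Gamma-C)\bs u|\le\varepsilon\|\bs u\|^2$.
\end{lemma}

\begin{IEEEproof}
We may assume $n>m$, since otherwise $\bs u=0$. Consider the two means
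\[
J(\psi)=\frac1{2\pi}\int_{-\pi}^\pi\psi(\omega)\,\rmd\omega,\qquad J_n(\psi)=\frac1n\sum_{j=0}^{n-1}\psi(\omega_j).
\]
They agree on $e^{\rmi l\omega}$ for $|l|<n$, hence on all trigonometric polynomials of degree less than $n$. With $P(\omega)=|\sum_tu_te^{\rmi t\omega}|^2$, we have
\[
\bs u^T\Gamma\bs u=J(fP),\qquad \bs u^TC\bs u=J_n(fP),\qquad J(P)=J_n(P)=\|\bs u\|^2 .
\]
The second identity follows by grouping the terms $j$ and $n-j$, for which $f(\omega_j)=f(\omega_{n-j})$. Now $P$ has degree less than $n-m$, so $J(pP)=J_n(pP)$. Therefore
\[
|\bs u^T(\Gamma-C)\bs u|=\big|(J-J_n)\big((f-p)P\big)\big|\le\frac\varepsilon2\big(J(P)+J_n(P)\big)=\varepsilon\|\bs u\|^2 .
\]
\end{IEEEproof}

Recall the min-max principle \cite{HJ}: for a symmetric matrix $X$,
\begin{equation}
\label{eq:CF}
\lambda_i(X)=\max_{\dim F=i}\ \min_{\bs v\in F,\ \|\bs v\|=1}\bs v^TX\bs v .
\end{equation}

\begin{lemma}
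\label{lem:minmax}
Let $X,Y$ be symmetric $k\times k$ matrices with spectra in $[0,N]$. Suppose that $|\bs v^T(X-Y)\bs v|\le\varepsilon\|\bs v\|^2$ on a subspace $U$ of codimension at most $m$. If $h$ is nondecreasing and $1$-Lipschitz on $[0,N]$, then
\[
|\Tr h(X)-\Tr h(Y)|\le k\varepsilon+mN .
\]
\end{lemma}

\begin{IEEEproof}
A subspace of dimension $i+m$ meets $U$ in dimension at least $i$. So (\ref{eq:CF}) gives $\lambda_{i+m}(X)\le\lambda_i(Y)+\varepsilon$ for $1\le i\le k-m$. Pair the eigenvalues in this way, and pair the remaining ones, at most $m$ on each side, arbitrarily. This gives $\Tr h(X)-\Tr h(Y)\le k\varepsilon+mN$. Now exchange $X$ and $Y$.
\end{IEEEproof}

\noindent\textsl{Step 1: Comparison.}
Let $A$ be orthogonal and put $\D_C(A)=\Tr g(A^TCA)$. The vectors $\bs v$ for which the last $m$ coordinates of $A\bs v$ vanish form a subspace of codimension at most $m$. By Lemma~\ref{lem:quad}, Lemma~\ref{lem:minmax} applies to $A^T\Gamma A$ and $A^TCA$, and gives
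\[
|\D(A)-\D_C(A)|\le r,\qquad r=k\varepsilon+mM .
\]

\noindent\textsl{Step 2: Optimization.}
An orthogonal $A$ is an isometry, so (\ref{eq:CF}) gives $\lambda_i(A^TXA)\le\lambda_i(X)$ for $i\le k$. Equality holds when the columns of $A$ are the $k$ leading eigenvectors of $X$. As $g$ is nondecreasing, $V$ maximizes $\D$ and $W$ maximizes $\D_C$ over orthogonal matrices. Moreover $\D_C(W)=S_k$, where $S_l=\sum_{i\le l}g(\varphi_i)$. Step 1, applied to $W$ and to $V$, yields
\begin{equation}
\label{eq:chain}
S_k-r\ \le\ \D(W)\ \le\ \max_{A^TA=I_k}\D(A)\ =\ \D(V)\ \le\ S_k+r .
\end{equation}

\noindent\textsl{Step 3: A Riemann sum.}
By {\bf A2}, there is a smallest $\theta$ with $\Phi(\theta)=1-c$. Then $\Delta_c=\{\omega\in(-\pi,\pi):f(\omega)\ge\theta\}$, and this set has measure $2\pi c$. The functions $\mathbf 1_{\{f\ge\theta\}}$ and $g(f)\mathbf 1_{\{f\ge\theta\}}$ are bounded, and continuous outside the null set $\{f=\theta\}$, so they are Riemann integrable. If $l$ is the number of samples $\varphi_i\ge\theta$, it follows that $l/n\to c$ and $S_l/n\to\Ko(c)$. Since $|S_k-S_l|\le M|k-l|=o(n)$, we get $S_k/n\to\Ko(c)$.

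Divide (\ref{eq:chain}) by $n$, and let $n\to\infty$ and then $\varepsilon\to0$. Both $\D(W)/n$ and $\D(V)/n$ tend to $\Ko(c)$, and $\D(A)\le\D(V)$ for every orthogonal $A$. Lemma~\ref{lem:stein} turns these facts into the three assertions of the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lc}}
\label{app:lc}

The event $\{\T_n\le\eta_n\}$ has probability $1-\alpha$ under $H_0$. By Lemma~\ref{lem:stein},
\[
-\log\bP_1(\T_n\le\eta_n)\le\D(W)+b_\alpha\sqrt k=n\Ko(c)+o(n).
\]

For the reverse inequality, write $\T_n=\bs z^TQ\bs z$ with $Q=\diag(\varphi_i/(1+\varphi_i))_{i\le k}$. Under $H_0$, $\T_n$ has mean $\Tr Q$ and variance at most $2k$. Chebyshev's inequality thus forces $\eta_n\le\Tr Q+2\sqrt{k/\alpha}$. Under $H_1$, the vector $Q^{1/2}\bs z$ has covariance $X=Q^{1/2}(I_k+W^T\Gamma W)Q^{1/2}$. Markov's inequality gives
\[
\bP_1(\T_n\le\eta_n)\le e^{\eta_n/2}\,\E_1\big[e^{-\T_n/2}\big]=e^{\eta_n/2}\det(I_k+X)^{-1/2}.
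\]
Replacing $\Gamma$ by $C$ turns $X$ into $Y=\diag(\varphi_i)_{i\le k}$. We have $X-Y=B^T(\Gamma-C)B$ with $B=WQ^{1/2}$ and $\|B\|\le1$. As in Step 1, Lemmas~\ref{lem:quad} and~\ref{lem:minmax} apply, now with $h(t)=\log(1+t)$ and $N=1+M$. They give
\[
\log\det(I_k+X)\ge\sum_{i\le k}\log(1+\varphi_i)-k\varepsilon-m(1+M).
\]
Combining these bounds,
\[
-\log\bP_1(\T_n\le\eta_n)\ge S_k-\sqrt{k/\alpha}-\tfrac12\big(k\varepsilon+m(1+M)\big).
\]
Divide by $n$, use Step 3, and let $\varepsilon\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:iid}}
\label{app:iid}

By Lemma~\ref{lem:stein}, it suffices to show that $\D(A)/n\to\Kr(c)$ almost surely. We interpolate between a deterministic matrix and the random one by exchanging one sensor at a time, in the manner of Lindeberg. Adding rank-one terms successively goes back to \cite{MP}. Combining the Sherman-Morrison formula with a bound such as Lemma~\ref{lem:trace} (Appendix~\ref{app:tech}) is also standard; see \cite{Yas}.

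Equation (\ref{eq:beta}) reads $\beta+\int\beta t/(1+c\beta t)\,\rmd\Phi(t)=1$. The left side increases continuously from $0$ to $\infty$, so there is a unique positive solution, and $\beta\le1$. Put
\[
\tau=\frac1\beta-1=\int\frac t{1+c\beta t}\,\rmd\Phi(t).
\]
Let $\bs v_j=\Gamma^{1/2}\bs a_j$, so that $\|\bs v_j\|^2\le M$. For $0\le j\le k$, define
\[
X_j=\sum_{l\le j}\bs v_l\bs v_l^T+(k-j)\frac\beta n\Gamma,\qquad G_j=(I_n+X_j)^{-1},\qquad \rho_j=\E\Big|\frac1n\Tr\Gamma G_j-\tau\Big| .
\]
The matrices $X_k$ and $A^T\Gamma A$ have the same nonzero eigenvalues, so $\D(A)=\Tr g(X_k)$.

\noindent\textsl{Step 1: The deterministic end.}
Lemmas~\ref{lem:quad} and~\ref{lem:minmax}, applied to $\Gamma$ and $C$ themselves, give $\Tr h(\Gamma)=\sum_jh(f(\omega_j))+o(n)$ for every nondecreasing $1$-Lipschitz $h$. Hence $n^{-1}\Tr h(\Gamma)\to\int h\,\rmd\Phi$. Take $h(t)=t/(1+c\beta t)$ and $h(t)=g(c\beta t)$. Since $\|X_0-c\beta\Gamma\|\to0$, we obtain
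\[
\rho_0\to0,\qquad \frac1n\Tr g(X_0)\to\int g(c\beta t)\,\rmd\Phi(t).
\]

\noindent\textsl{Step 2: One exchange.}
Fix $1\le j\le k$ and write $\bs v=\bs v_j$. The matrix $X=X_j-\bs v\bs v^T=X_{j-1}-\beta\Gamma/n$ is positive semidefinite and independent of $\bs v$. Let $G=(I_n+X)^{-1}$ and $q=\bs v^TG\bs v$. The Sherman-Morrison formula, its determinant counterpart, and first order expansions in $\beta\Gamma/n$ give
\begin{gather}
G_j=G-\frac{G\bs v\bs v^TG}{1+q},\qquad G_{j-1}=G-\frac\beta nG\Gamma G+O(n^{-2}),\label{eq:SM}\\
\log\frac{\det(I_n+X_j)}{\det(I_n+X_{j-1})}=\log(1+q)-\frac\beta n\Tr\Gamma G+O(n^{-1}).\label{eq:det}
\end{gather}
The matrix error is in operator norm, and the constants depend only on $M$.

Write $Z\approx Z'$ when $\E|Z-Z'|\le b\rho_{j-1}+\delta_n$, where the constant $b$ and the sequence $\delta_n\to0$ do not depend on $j$. Since $\|G-G_{j-1}\|\le M/n$, we have $n^{-1}\Tr\Gamma G\approx\tau$. Applying Lemma~\ref{lem:trace} conditionally on $G$, we get, for $B\in\{I_n,\Gamma\}$,
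\[
q\approx\tau,\qquad \bs v^TGBG\bs v\approx\frac1n\Tr(BG\Gamma G).
\]
All these quantities are uniformly bounded, and $1/(1+q)$ and $\log(1+q)$ are $1$-Lipschitz in $q\ge0$. Since $\beta=1/(1+\tau)$, (\ref{eq:SM}) and (\ref{eq:det}) become
\begin{gather}
\Tr B(G_j-G_{j-1})\approx\Big(\beta-\frac1{1+\tau}\Big)\frac1n\Tr(BG\Gamma G)=0,\label{eq:inc1}\\
\log\frac{\det(I_n+X_j)}{\det(I_n+X_{j-1})}\approx\log(1+\tau)-\beta\tau=\beta-1-\log\beta .\label{eq:inc2}
\end{gather}

\noindent\textsl{Step 3: Summation.}
With $B=\Gamma$, (\ref{eq:inc1}) gives $\rho_j\le(1+b/n)\rho_{j-1}+\delta_n/n$. Hence $\max_j\rho_j\le e^b(\rho_0+\delta_n)\to0$, and the errors in (\ref{eq:inc1}) and (\ref{eq:inc2}) tend to zero in $L^1$, uniformly in $j$. Now
\begin{equation}
\label{eq:gX}
2\Tr g(X_j)=\log\det(I_n+X_j)+\Tr G_j-n .
\end{equation}
Summing (\ref{eq:inc2}), and (\ref{eq:inc1}) with $B=I_n$, over $j$ yields
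\[
\frac1n\E\,\D(A)\to\int g(c\beta t)\,\rmd\Phi(t)+\frac c2(\beta-1-\log\beta).
\]
This limit equals (\ref{eq:Krnd}), because $\int c\beta t/(1+c\beta t)\,\rmd\Phi(t)=c\beta\tau=c(1-\beta)$.

\noindent\textsl{Step 4: Almost sure convergence.}
Adding $\bs v\bs v^T$ with $\|\bs v\|^2\le M$ to a positive semidefinite matrix raises the log-determinant in (\ref{eq:gX}) by at most $M$, and lowers the trace of the inverse by at most $M$. So changing one column of $A$ changes $\D(A)$ by at most $M$. McDiarmid's inequality \cite{McD} states that a function of $k$ independent variables with this property deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(kM^2))$. Take $t=n^{2/3}$ and apply the Borel-Cantelli lemma. \hfill$\blacksquare$

\section{A Technical Lemma}
\label{app:tech}

The following standard fact is used only for Theorem~\ref{th:iid}.

\begin{lemma}
\label{lem:trace}
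Let $\bs\xi\in\R^n$ have iid entries, with a fixed law of mean zero and finite nonzero variance. Let $\bs a=\bs\xi/\|\bs\xi\|$, with $\bs a=0$ if $\bs\xi=0$. Then $\E|\bs a^TB\bs a-n^{-1}\Tr B|\to0$, uniformly over symmetric $B$ with $\|B\|\le1$.
\end{lemma}

\begin{IEEEproof}
Scale the variance to one, and write
\[
\bs\xi^TB\bs\xi-\Tr B=\sum_{i\ne l}B_{il}\xi_i\xi_l+\sum_iB_{ii}(\xi_i^2-1).
\]
The first sum has second moment at most $2\Tr B^2\le2n$. In the second, split $\xi_i^2$ according to whether $|\xi_i|\le T$, and center both parts. Its $L^1$ norm is then at most $T^2\sqrt n+2n\,\E[\xi_1^2\mathbf 1_{\{|\xi_1|>T\}}]$. Letting $n\to\infty$ and then $T\to\infty$ shows that $n^{-1}\E|\bs\xi^TB\bs\xi-\Tr B|\to0$ uniformly. Finally,
\[
|\bs a^TB\bs a-n^{-1}\bs\xi^TB\bs\xi|\le\big|1-n^{-1}\|\bs\xi\|^2\big|,
\]
and the right side tends to zero in $L^1$ by the case $B=I_n$.
\end{IEEEproof}

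\end{document}
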